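# Where Should Best-of-N Go? A Sharp Threshold for Value Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-Improved Actor Critic algorithms greedify two policies: the one that acts and the one that the critic evaluates. Best-of-N sampling can serve in either role. We ask how sampled actions should be divided between the two roles, and determine the worst-case number of iterations in tabular MDPs of horizon $H$. An actor that is repeatedly replaced by its Best-of-$N$ policy needs a tower of exponentials of height about $H$, even with exact evaluation. The best schedule of step sizes and monotone rank weights reduces this to $(N/(N-1))^{H+o(H)}$, and reaches polynomial time only with $N=\Omega(H/\log H)$ samples. Best-of-$M$ value improvement needs exponentially fewer samples, and its effect has a sharp threshold. With two actions, a two-sample actor and one backup per iteration, the optimal number of iterations is $2^{H+o(H)}$ for $M\le(1-\eta)\log_2H$ and $H+O(\log\log H)$ for $M\ge(1+\eta)\log_2H$, for every fixed $\eta\in(0,1)$.

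## 1 Introduction

Reinforcement Learning (RL) agents often improve a policy by sampling a few actions, ranking them with a critic, and moving toward the better ones. Best-of-N distillation (Sessa et al., 2024) and the elite selection of cross-entropy methods (Neumann et al., 2023) follow this pattern.

The Value-Improved Actor Critic framework of Oren et al. (2025) offers two places for such an operator. It can update the acting policy (*policy improvement*), or produce a greedier policy for the critic to evaluate (*value improvement*). Oren et al. prove convergence in finite-horizon MDPs for broad classes of operator pairs, and use Best-of-N for value improvement in their experiments. Their theorem gives no rate and holds with or without value improvement, so it cannot say where greedification is better spent. Their grid-world comparison suggests that greedifying the actor matters more.

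We ask: *if the actor ranks $N$ samples and the critic takes the best of $M$, how many iterations are needed?* For these operators, the worst-case answer strongly favors the critic.

The cause is an asymmetry. While the critic is still wrong, the actor suppresses actions that later turn out to be optimal. Restoring such an action delays the information needed one step earlier, where the suppression continues in the meantime. These delays compound over the horizon. The evaluated policy is discarded after use, so its greedification does not accumulate in this way.

We first determine the growth rate of the iteration count for every fixed rank-based actor with monotone weights. It is a tower if the worst sample gets no weight, and otherwise an exponential with an explicit base. We then find the best base that any schedule of such actors can reach. Finally, we locate the amount of value improvement at which the exponential collapses to linear time. All our lower bounds come from one family of deterministic chains, started from the uniform policy, at constant accuracy.

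## 2 Background

We consider undiscounted finite MDPs with horizon $H\ge2$ and $A\ge2$ actions. A state is at *level* $h$ if $h$ decisions remain, and values at level $0$ are zero. Mean rewards are nonnegative and sum to at most $1$ along every trajectory. For a table $q$ of action values, write $(\pi\cdot q)(s)=\sum_a\pi(a|s)q(s,a)$ and
$$\mathcal T^\pi q=r+P(\pi\cdot q),\qquad \mathcal T^*q=r+P\max_aq .$$
A policy is *$\epsilon$-optimal* if $V^\pi\ge V^*-\epsilon$ at every state.

Throughout, $A$, $\epsilon\in(0,1/4)$ and $\eta\in(0,1)$ are fixed, and asymptotics are as $H\to\infty$. Logarithms are natural, and $\log^*x$ is the number of logarithms needed to bring $x$ to at most $1$. We set
$$\lambda=\frac A{A-1},\qquad M^*=\frac{\log H}{\log\lambda}.$$

**Value-Improved Generalized Policy Iteration.** We study Algorithm 2 of Oren et al. (2025), started from $q_0=0$ and the uniform policy $\pi_0$. Iteration $n=0,1,\dots$ computes
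$$\mu_n=\mathcal I_2(\pi_n,q_n),\qquad q_{n+1}=(\mathcal T^{\mu_n})^kq_n,\qquad \pi_{n+1}=\mathcal I_1(\pi_n,q_{n+1}).\tag{1}$$
Here $\pi_n$ is the acting policy and $\mu_n$ the evaluated policy. Any $k\ge H$ gives exact evaluation. Every table, including those between the $k$ backups, satisfies $0\le q\le Q^*\le1$.

**Rank operators.** As usual in this Dynamic Programming setup, updates are exact: a sampling rule stands for the distribution of its output.

**Definition 1 (Rank Operator).** Let $N\ge2$, and let $0\le w_1\le\dots\le w_N$ sum to $1$. At each state $s$, draw $N$ independent actions from $\pi(s)$. Sort them by increasing $q(s,\cdot)$, breaking ties uniformly at random, and output the $i$-th with probability $w_i$. The *rank operator* with weights $w$ maps $(\pi,q)$ to the distribution of this output.

Uniform weights leave $\pi$ unchanged. Best-of-$N$ has $w_N=1$, and elite selection spreads the weight over the top few ranks. *Damped* Best-of-$N$ with step size $\alpha$ returns $(1-\alpha)\pi+\alpha\,\mathrm{BoN}(\pi,q)$. On full-support policies, all rank operators with nonuniform weights are limit-sufficient in the sense of Oren et al. (Appendix A.1).

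A *schedule* chooses a rank operator $\mathcal I_1$ for each iteration, which is then used at all states.

**Value improvement operators.** Unless stated otherwise, $\mathcal I_2$ is Best-of-$M$. The case $M=1$ means no value improvement. Our lower bound for schedules covers a larger class.

**Definition 2 ($M$-Limited Value Improvement).** The evaluated policies are *$M$-limited* if $\mu_n(G|s)\le1-(1-\pi_n(G|s))^M$ for all $n$, $s$ and action sets $G$.

Every rule that outputs one of $M$ independent samples from the actor is $M$-limited. So is every reweighting $\mu\propto\pi f$ with $\max f\le M\min f$, because
$$\frac{Mp}{1+(M-1)p}\le1-(1-p)^M .$$
This includes the Gumbel MuZero operator $\mu\propto\pi e^{\sigma(q)}$ (Danihelka et al., 2022) when $\sigma(1)-\sigma(0)\le\log M$. It also includes the policy implicit in a $\tau$-expectile over actions (Kostrikov et al., 2022; Hansen-Estruch et al., 2023) when $1\le\tau/(1-\tau)\le M$.

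**Definition 3 (Iteration Complexity).** For given operators and $k$, let $T$ be the least $n$ such that $\pi_n$ is $\epsilon$-optimal in every MDP with horizon $H$ and $A$ actions. Let $T^*(N,M)$ be the minimum of $T$ over schedules that use at most $N$ samples, with $\mathcal I_2$ equal to Best-of-$M$.

## 3 Iteration Complexity of Rank-Based Policy Improvement

We begin with a fixed actor. Its rate depends on whether the worst sample is ever selected.

**Theorem 1 (The worst sample decides).** *Let $\mathcal I_1$ be a fixed rank operator with nonuniform weights. The following hold uniformly in $k$.*

*(i) Suppose $w_1=0$, and let $d=\min\{i:w_i>0\}$. Then, uniformly in $M\ge1$,*
$$\log^*T=\max\{H-\log_d\log(eM),\,0\}+O(\log\log H).$$

*(ii) Suppose $w_1>0$ and $M\le(1-\eta)M^*$. Then*
$$T=\rho^{H+o(H)},\qquad \rho=\frac{\log(w_N/w_1)}{\log(Nw_N)}>1 .$$

**Proof sketch.** After an action has been ranked last for $n$ iterations, its probability is $\exp(-\Theta(d^n))$ in case (i) and about $(Nw_1)^n$ in case (ii). It can then grow by a factor of at most $Nw_N$ per iteration. We build a chain in which the optimal action at each level is ranked last until the level below has recovered. One level therefore turns a delay of $n$ into about $d^n$ or $\rho n$. Backward induction shows that no MDP is substantially worse. The proof is in Appendix A.4.

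**Intuition.** Case (i) contains Best-of-$N$ and elite selection. Value improvement can reach a suppressed action until its probability falls to about $1/M$. For these actors that takes only about $\log_d\log M$ iterations, so removing a constant fraction of the tower requires $M$ to be doubly exponential in $H$. The effect appears at small horizons. With two actions, $k=1$, a Best-of-2 actor and Best-of-64 value improvement, the chain with $H=9$ needs more than $2^{2^{56}}$ iterations.

Damping moves an actor from case (i) to case (ii). One might hope that a good step size schedule removes the exponential as well.

**Theorem 2 (No schedule avoids the exponential).** *For every $k$, every schedule with at most $N$ samples, and all $M$-limited evaluated policies,*
$$T\ge\frac1{e\log N}\Big(\frac N{N-1}\Big)^{H-W-1},$$
*where $L=\log(4H^2)$ and*
$$W=1+\lceil2\lambda^ML\rceil\,\lceil4M(L+\log M+1)\rceil .$$

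**Proof sketch.** Value improvement can carry the final reward across about $\lambda^ML$ levels without help from the actor. Crossing a longer block requires the actor to move, and this suppresses the optimal action at all levels not yet reached. After $W$ levels that action is too rare for the critic to use. From then on, each unit of log-probability recovered at one level costs about $1/(N-1)$ units at the levels above, whatever the step size. The proof is in Appendix A.2.

The hard MDP depends only on $H$ and $A$. The bound therefore also covers adaptive schedules and schedules tuned to the MDP. If $M\le(1-\eta)M^*$, then $W=O(H^{1-\eta}\log^3H)=o(H)$, and the base is optimal.

**Corollary 1.** *Let $M\le(1-\eta)M^*$, and let $k$ be arbitrary. For fixed $N$,*
$$T^*(N,M)=\big(N/(N-1)\big)^{H+o(H)}.$$
*If $N$ may depend on $H$, then $T^*(N,M)$ is polynomially bounded in $H$ if and only if $N=\Omega(H/\log H)$.*

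The proof is in Appendix A.5.

## 4 A Sharp Threshold for Value Improvement

Below $M^*$, value improvement does not even change the base of the exponential. Slightly above $M^*$, a two-sample actor needs only linear time.

**Theorem 3 (Logarithmic value improvement suffices).**

*(i) Let $J=\lceil\log_2(A\log(2H/\epsilon))\rceil$. Keep the actor unchanged for $H$ iterations, then apply Best-of-2 for $J$ iterations. If*
$$\lambda^M\ge\frac{4H\min\{Jk,H\}}\epsilon,$$
*then $T\le H+J$.*

*(ii) Use damped Best-of-2 with constant step size $1/(2H)$. If $M\ge2A\log(2H^2/\epsilon)$, then for every $k$ and every MDP, $\pi_n$ is $\epsilon$-optimal for all*
$$n\ge H+\lceil(2H+1)\log(4AH/\epsilon)\rceil .$$

**Proof sketch.** For $H$ iterations every action stays likely enough that the critic performs nearly exact Value Iteration. The actor then concentrates, which could in principle spoil the critic that samples from it. We show that the critic never decreases, and that the actor catches up with every value the critic has attained. For the sharp constant in (i), we compare the actor with the critic at iteration $H$, whose Bellman residual is at most $\lambda^{-M}$. The proof is in Appendix A.6.

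**Corollary 2 (Sharp threshold).** *Fix $N\ge2$, and let $k=H^{o(1)}$, for example $k=1$. Then*
$$\begin{aligned}
T^*(N,M)&=\big(N/(N-1)\big)^{H+o(H)}&&\text{if }M\le(1-\eta)M^*,\\
T^*(N,M)&\le H+O(\log\log H)&&\text{if }M\ge(1+\eta)M^*.
\end{aligned}$$
*For arbitrary $k$, the same holds with $2+\eta$ in place of $1+\eta$.*

This is Corollary 1 together with Theorem 3(i). For $k=1$ at least $H$ iterations are necessary (Appendix A.2), so the second line is optimal up to the additive term.

These results answer the question of where the samples should go:

| Actor | Value improvement | Worst-case iterations |
|---|---|---|
| Best-of-$N$, fixed $N$ | any $M$ polynomial in $H$ | tower of height $H+O(\log\log H)$ |
| best schedule, fixed $N$ | $M\le(1-\eta)M^*$ | $(N/(N-1))^{H+o(H)}$ |
| best schedule, $N=O(\log H)$ | none | $\exp(\Omega(H/\log H))$ |
| best schedule, $N=2$, with $k=1$ | $M\ge(1+\eta)M^*$ | $H+O(\log\log H)$ |
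| step size $1/(2H)$, $N=2$ | $M\ge2A\log(2H^2/\epsilon)$ | $O(H\log H)$ |

Each of the last three rows can be run with $N+M=O(\log H)$. Both halves of the design proposed by Oren et al. are needed here. A greedy critic does not rescue an undamped actor (Theorem 1), and a slow actor does not suffice alone (Theorem 2).

## 5 Related Work

The algorithm and the distinction between policy and value improvement are due to Oren et al. (2025). Oren et al. (2026) extend the convergence argument to an uncertainty-aware operator with vanishing evaluation noise. Neither convergence theorem gives a rate. Our results show that the limit-sufficient condition used in both admits anything from linear time to tower time.

The closest work on the critic side is EMaQ (Ghasemipour et al., 2021), which analyzes the Best-of-$M$ backup for a *fixed* proposal policy and bounds the error of its fixed point. The first phase of Theorem 3(i) is a finite-horizon instance of that backup. The new difficulty is a proposal that is itself learned, as in amortized Q-learning (Van de Wiele et al., 2020). Theorem 2 shows that learning it by rank operators for polynomially many iterations cannot lower the required $M$ to first order.

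On the actor side, Yang et al. (2024) identify the limit of iterated Best-of-N for single-step problems. Bhandari et al. (2026) study the policy improvement given by turn-level Best-of-N. Neumann et al. (2023) and de Vries et al. (2026) build RL methods on elite selection. The effect of ranking and tournament selection on a distribution with fixed fitness is classical (Goldberg and Deb, 1991; Blickle and Thiele, 1996), and Lemma 1 below is in that tradition. We know of no earlier characterization of how these updates depend on the horizon.

Chains in which delays compound are the basis of the lower bound of Li et al. (2021) for softmax policy gradient, and we borrow this idea. Laroche and Tachet des Combes (2022) study how slowly policy updates unlearn. Our setting has no small gradients or state-visitation weights, and our bounds allow every schedule and a separately improved critic. By contrast, natural policy gradient, which uses the magnitudes of the values, needs only polynomially many iterations in the effective horizon at fixed accuracy (Agarwal et al., 2021).

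## 6 Conclusions

For rank-based greedification, a sample spent on the evaluated policy can be worth exponentially many spent on the acting policy. Polynomial time takes order $H/\log H$ samples in the actor, or order $\log H$ in the critic.

These are worst-case results for exact tabular updates with monotone rank weights. They do not cover gradient-based actors, probability floors, state-dependent step sizes, or rules that treat ties specially. Monotonicity of the weights cannot simply be dropped (Appendix A.7). For exact evaluation, we have located the threshold only between $M^*$ and $2M^*$.

## A Proofs

Positive constants $c,C$ may change from line to line. They depend only on $A$, $\epsilon$ and, when the actor is fixed independently of $H$, its weights.

### A.1 Rank operators act through a convex polynomial

For $X\sim\mathrm{Bin}(N,x)$, define
$$\varphi(x)=\mathbb E[w_1+\dots+w_X],\qquad\psi(x)=1-\varphi(1-x),\qquad b=Nw_N\in[1,N].$$

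**Lemma 1.** *Let $\pi'$ be the output of a rank operator at a given state.*

*(a) Every action set $G$ satisfies $\varphi(\pi(G))\le\pi'(G)\le\psi(\pi(G))$. The left inequality is an equality if $q$ ranks all of $G$ strictly below its complement. The right one is an equality if $q$ ranks all of $G$ strictly above its complement.*

*(b) The function $\varphi$ is increasing and convex, and $Nw_1x\le\varphi(x)\le x\le\psi(x)\le bx$.*

*(c) With $\alpha=(b-1)/(N-1)$, we have $\varphi(x)\le(1-\alpha)x+\alpha x^N$.*

*(d) With $d=\min\{i:w_i>0\}$, we have $w_dx^d\le\varphi(x)\le\binom Ndx^d$. For nonuniform weights, $b>1$ and $\varphi(x)<x$ on $(0,1)$.*

*Proof.* (a) If $j$ samples lie in $G$, their total weight is at least $w_1+\dots+w_j$, with equality when they hold the lowest ranks. Apply this to $G$ and to its complement.

(b) Differentiation gives $\varphi'(x)=N\,\mathbb E[w_{1+Y}]$ with $Y\sim\mathrm{Bin}(N-1,x)$. This is nondecreasing from $Nw_1$ to $b$. Also $\varphi(0)=0$ and $\varphi(1)=1$.

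(c) For $j<N$, monotonicity of the weights gives
$$w_1+\dots+w_j\le j\,\frac{1-w_N}{N-1}=(1-\alpha)\frac jN .$$
For $j=N$ the sum is $(1-\alpha)+\alpha$. Take expectations.

(d) We have $w_d\Pr(X\ge d)\le\varphi(x)\le\Pr(X\ge d)$ and $x^d\le\Pr(X\ge d)\le\binom Ndx^d$. Nonuniform weights have $w_N>1/N$, so $\varphi$ is not the identity. By convexity it cannot touch the diagonal at an interior point. ∎

By (a) and (b), the distribution of $q(s,a)$ under $\pi'$ stochastically dominates that under $\pi$. For nonuniform weights and a full-support $\pi$ that is not greedy, (d) makes the mean strictly larger, and full support is preserved. If $q_n\to q$, the maximizers of $q$ are eventually ranked above all other actions. Their mass then follows $\psi$ and tends to $1$. This is limit-sufficient greedification.

For a schedule, let $\varphi_n,\psi_n,b_n$ belong to the operator that produces $\pi_n$. Define
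$$u_0=1/A,\qquad u_n=\varphi_n(u_{n-1}),\qquad D_n=\log(1/u_n).$$
The sequence $u_n$ is nonincreasing. By (a), $\pi_n(a|s)\ge u_n$ for all $s,a$ in every MDP.

### A.2 The chain and the proof of Theorem 2

The chain has a state $x_h$ at each level $h=1,\dots,H$.

- The action *go* leads from $x_h$ to $x_{h-1}$ with no reward when $h\ge2$. At $x_1$ it pays $1$.
- The other $A-1$ actions *stop*. They pay $r_h=h/(2h+2)$ and lead to states with no further reward.

Thus $V^*(x_h)=1$ and $r_h<1/2$. Moreover $r_h-r_{h-1}=1/(2h(h+1))\ge1/(4h^2)$.

For a table $q$, let $y_h(q)=q(x_h,\mathrm{go})-r_h\le1$. Stopping has value $0$ in $q_0$ and $r_h$ in every later table. Hence every backup satisfies
$$y_{h+1}(\mathcal T^\mu q)\le\mu(\mathrm{go}|x_h)\,y_h(q)-(r_{h+1}-r_h).\tag{2}$$

Let $n_h$ be the first iteration in which one of the $k$ backups produces a table with $y_h\ge0$. Since $y_h(q_0)<0$, inequality (2) gives $0=n_1\le n_2\le\dots\le n_H$. For $k=1$ it gives $n_h\ge h-1$.

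Write $p_n(h)=\pi_n(\mathrm{go}|x_h)$. The tables $q_1,\dots,q_{n_h}$ rank *go* strictly last at $x_h$, so
$$p_n(h)=u_n\quad\text{for }n\le n_h.\tag{3}$$
For $n\le n_H$ we get $p_n(H)\le1/2$ and $V^{\pi_n}(x_H)\le3/4$. Therefore
$$T>n_H.$$
In particular, $T\ge H$ for $k=1$. From now on assume $n_H<\infty$, since otherwise all lower bounds are trivial.

**Lemma 2.** *If $1\le h<h+\ell\le H$, there are iterations $i_j\in[n_h,n_{h+\ell}]$ such that*
$$\prod_{j=h}^{h+\ell-1}\mu_{i_j}(\mathrm{go}|x_j)\ge\frac1{4(h+\ell)^2}\ge e^{-L}.$$

*Proof.* Take the first table with $y_{h+\ell}\ge0$, and apply (2) backward through $\ell$ consecutive backups. Each predecessor has a strictly positive $y$ at the next lower level, so none is $q_0$. We find that the displayed product, multiplied by $y_h$ of the earliest table, is at least $r_{h+\ell}-r_{h+\ell-1}$. That table has $0<y_h\le1$, so it was computed no earlier than iteration $n_h$. ∎

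Set $\Lambda=L+\log M$.

**Step 1: Recovery takes time.** Being $M$-limited implies $\mu_n(\mathrm{go}|x_h)\le Mp_n(h)$. Also $p_n(h)\le b_np_{n-1}(h)$, with $b_n\ge1$. Lemma 2 with $\ell=1$, together with (3), gives
$$\sum_{n_h<n\le n_{h+1}}\log b_n\ge D_{n_h}-\Lambda.\tag{4}$$

**Step 2: Crossing a long block forces the actor to move.** Let $\ell=\lceil2\lambda^ML\rceil$. We claim that
$$D_{n_{h+\ell}}\ge D_{n_h}+\frac1{4M}\qquad\text{whenever }h+\ell\le H.\tag{5}$$

Some factor in Lemma 2 is at least $e^{-L/\ell}\ge1-\lambda^{-M}/2$. Let $p=p_{i_j}(j)$ be the corresponding probability under the actor. Definition 2 gives $(1-p)^M\le\lambda^{-M}/2$. Since $2^{-1/M}\le1-1/(2M)$,
$$p\ge1-\Big(1-\frac1A\Big)\Big(1-\frac1{2M}\Big)\ge\frac1A+\frac1{4M}.$$
By (3), the same probability was $u_{n_h}\le1/A$ at iteration $n_h$.

Let $g_n(x)=x-\varphi_n(x)$ and $\beta_n=\max_xg_n(x)$. One update raises a probability $x$ by at most $\psi_n(x)-x=g_n(1-x)\le\beta_n$. Therefore
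$$\sum_{n_h<n\le n_{h+\ell}}\beta_n\ge\frac1{4M}.$$
The function $g_n$ is concave and vanishes at $0$ and $1$, so $g_n(x)\ge\beta_n\min\{x,1-x\}$. As $u_{n-1}\le1/2$, this gives $u_n\le(1-\beta_n)u_{n-1}$. Hence $D_n-D_{n-1}\ge\beta_n$, which proves (5).

**Step 3: The delays compound.** If $W\ge H$, the bound in Theorem 2 is below $1$ and holds trivially. Otherwise, applying (5) to consecutive blocks gives $D_{n_W}\ge\Lambda+1$. In particular, $u_n\le1/H$ for $n\ge n_W$.

Suppose that $\kappa>0$ satisfies
$$D_n-D_{n-1}\ge\kappa\log b_n\qquad\text{for all }n>n_W.\tag{6}$$
Then (4) gives $D_{n_{h+1}}-\Lambda\ge(1+\kappa)(D_{n_h}-\Lambda)$ for $W\le h<H$. Iterate up to level $H-1$, and use (4) once more with $b_n\le N$:
$$T>n_H\ge\frac{(1+\kappa)^{H-W-1}}{\log N}.\tag{7}$$

For $n>n_W$, Lemma 1(c) and $u_{n-1}\le1/H$ give
$$D_n-D_{n-1}\ge\Big(1-\frac1H\Big)\frac{b_n-1}{N-1}\ge\Big(1-\frac1H\Big)\frac{\log b_n}{N-1}.$$
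Using fewer than $N$ samples only strengthens this inequality. So (6) holds with $\kappa=(1-1/H)/(N-1)$. Finally, $1+\kappa\ge(1-1/H)N/(N-1)$ and $(1-1/H)^{H-1}\ge1/e$. Substituting in (7) proves Theorem 2. ∎

### A.3 An upper bound for every MDP

Here $\mathcal I_2$ is Best-of-$M$. The next lemma adapts the classical monotonicity argument for Modified Policy Iteration (Puterman and Shin, 1978).

**Lemma 3 (The critic never decreases).** *For every schedule, $q_n\le\mathcal T^{\mu_n}q_n\le q_{n+1}$.*

*Proof.* Let $B(\pi,q)(s)$ be the expected maximum of $q(s,\cdot)$ over $M$ samples from $\pi(s)$. Then
$$\mu_{n+1}\cdot q_{n+1}=B(\pi_{n+1},q_{n+1})\ge B(\pi_n,q_{n+1})\ge\mu_n\cdot q_{n+1}.$$
The first inequality is stochastic dominance. The second holds because $\mu_n$ outputs one of $M$ samples from $\pi_n$.

We have $\mathcal T^{\mu_0}q_0\ge0=q_0$. If $\mathcal T^{\mu_n}q_n\ge q_n$, then repeated backups with $\mu_n$ are nondecreasing. This gives the claim for $n$, and also $\mathcal T^{\mu_{n+1}}q_{n+1}\ge\mathcal T^{\mu_n}q_{n+1}\ge q_{n+1}$. ∎

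**Lemma 4 (The actor catches up).** *If $\max_aq_{n+1}(s,a)\ge v$, then for all $j\ge1$,*
$$\pi_{n+j}\big(\{a:q_{n+j}(s,a)<v\}\,\big|\,s\big)\le\varphi_{n+j}\circ\dots\circ\varphi_{n+1}(1-u_n).$$

*Proof.* Call the displayed set $F_j$. By Lemma 3, $F_{j+1}\subseteq F_j$. The table $q_{n+j}$ ranks $F_j$ strictly below its complement, so $\pi_{n+j}(F_j)=\varphi_{n+j}(\pi_{n+j-1}(F_j))$. Some action lies outside $F_1$, so $\pi_n(F_1)\le1-u_n$. Induct on $j$. ∎

We also use the performance difference identity (Kakade and Langford, 2002):
$$V^*(s)-V^\pi(s)=\mathbb E_\pi\Big[\sum_t\big(V^*(s_t)-Q^*(s_t,a_t)\big)\,\Big|\,s_0=s\Big].\tag{8}$$

Now let the actor use the same operator in every iteration. Write $\varphi^{\circ j}$ for the $j$-fold iterate, and set
$$\delta=\epsilon/H^2,\qquad R_M(u)=\min\{j\ge1:(\varphi^{\circ j}(1-u))^M\le\delta\}.$$
This quantity is nonincreasing in $u$ and in $M$.

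**Lemma 5.** *Let $t_1=0$, let $t_{h+1}=t_h+R_M(u_{t_h})$ for $h<H$, and let $t_{H+1}=t_H+R_1(u_{t_H})$. Then $T\le t_{H+1}$.*

*Proof.* We show that $q_{t_h+1}\ge Q^*-(h-1)\delta$ at level $h$. At level $1$, we have $q_1=Q^*$.

Assume the claim at level $h<H$, and apply Lemma 4 there with $n=t_h$ and $v=V^*(s)-(h-1)\delta$. At iteration $t_{h+1}$, all $M$ samples have value below $v$ with probability at most $\delta$. Since $q\ge0$ and $v\le1$, we get $\mu_{t_{h+1}}\cdot q_{t_{h+1}}\ge V^*-h\delta$ at level $h$. Lemma 3 gives the claim at level $h+1$.

For every $h\le H$, we have $t_{H+1}-t_h\ge R_1(u_{t_H})\ge R_1(u_{t_h})$. By Lemma 4 and $q\le Q^*$, the policy $\pi_{t_{H+1}}$ at level $h$ has mass at least $1-\delta$ on actions with $Q^*\ge V^*-(h-1)\delta$. By (8), its loss is at most $\sum_hh\delta\le\epsilon$. ∎

**Lemma 6.** *For fixed nonuniform weights, $R_1(u)\le\log(1/u)/\log b+C\log H$.*

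*Proof.* The polynomial $\psi$ satisfies $\psi(p)=bp+O(p^2)$ and $\psi(p)\ge p$. Thus $1/\psi(p)\le1/(bp)+C$ on $(0,1]$. Since $b>1$, iteration gives $1/\psi^{\circ j}(u)\le b^{-j}/u+C$.

After $\lceil\log(1/u)/\log b\rceil$ steps, $\psi^{\circ j}(u)$ is therefore at least a constant $c\in(0,1)$. By convexity, its complement $\varphi^{\circ j}(1-u)$ then shrinks at each step by a factor of at most $\varphi(1-c)/(1-c)<1$. It reaches $\delta$ within $C\log H$ further steps. ∎

### A.4 Proof of Theorem 1

We may take $H$ large.

**Part (ii).** Lemma 1(b) gives $D_n\le\log A+n\log(1/(Nw_1))$. Note that
$$\rho=1+\frac{\log(1/(Nw_1))}{\log b}.$$
Lemmas 5 and 6 give $t_{h+1}\le\rho t_h+C\log H$. Hence $T\le C\rho^H\log H$.

For the lower bound, $\varphi(u)\le Nw_1u(1+Cu)$. For $n>n_W$ on the chain, this gives $D_n-D_{n-1}\ge\log(1/(Nw_1))-C/H$. So (6) holds with $\kappa=\rho-1-C/H$, and (7) gives $T\ge c\rho^{H-W}$. Since $W=o(H)$, part (ii) follows.

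**Part (i).** Now $d\ge2$. By Lemma 1(d), $D_n\to\infty$ and $|D_{n+1}-dD_n|\le C$. Together with $D_n\ge\log2$, this gives
$$cd^n\le D_n\le Cd^n\qquad(n\ge0).\tag{9}$$
Write $m=\log_d\log(eM)$.

*Upper bound.* Suppose $0\le n\le m-\log_d\log H$. For large $H$, (9) gives
$$D_n+\log\log(1/\delta)+1\le d^n\log H\le\log(eM).$$
Then $Mu_n\ge\log(1/\delta)$, so $R_M(u_n)=1$. It follows that $t_h=h-1$ for all $h\le h_1$, where
$$h_1=\min\big\{H,\max\{1,\lfloor m-\log_d\log H\rfloor\}\big\}.$$

Let $z_h=\max\{t_h,H\}$, so that $z_{h_1}=H$. Lemma 6 and (9) give $z_{h+1}\le Cd^{z_h}$. With $\zeta=1+\log d$ and $H$ large, this implies $\zeta z_{h+1}\le\exp(\zeta z_h)$. Therefore
$$\log^*T\le H+1-h_1+\log^*(\zeta H)\le\max\{H-m,0\}+O(\log\log H).$$

*Lower bound.* We first show that on the chain, for all $k$ and $M$,
$$n_h\ge h-C.\tag{10}$$

If $n\le n_j$, then $\mu_n(\mathrm{go}|x_j)\le u_n$. Indeed, for $n=0$ all actions are tied and $\mu_0=\pi_0$, while for $n\ge1$ the probability is $u_n^M$.

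Suppose $n_h=n_{h+\ell}=n$. Lemma 2 then gives $\ell D_n\le\log(4(h+\ell)^2)$. So, for any $h$, at most $1+\log(4h^2)/D_n$ levels $j\le h$ have $n_j=n$. Sum over $n\le n_h$ and use (9). This gives $h\le n_h+1+C\log(4h^2)$, and hence $h\le C(n_h+1)$.

All levels with $n_j=n$ thus satisfy $j\le C(n+1)$. Their number is therefore at most $1+C\log(n+2)/d^n$. Summing again proves (10).

By (4) and (9),
$$n_{h+1}\ge\frac{cd^{n_h}-\Lambda}{\log b}.$$
Take $h_0=\lceil\log_d\Lambda+C_0\rceil$ with a large constant $C_0$. For $h_0\le h<H$, (10) ensures that $cd^{n_h}\ge2\Lambda$ and that $n_h$ is large. Since $\log d>1/2$, we get $n_{h+1}/2\ge\exp(n_h/2)$. Thus $\log^*T\ge\max\{H-h_0,0\}$. Finally, $\Lambda\le L\log(eM)$ gives $h_0\le m+O(\log\log H)$. ∎

**The numerical example.** For Best-of-2 with $A=2$, we have $u_n=2^{-2^n}$ and $b=2$. With $M=64$ and $H=9$, inequality (4) implies $n_{h+1}\ge n_h+2^{n_h}-14.4$. For $k=1$ we have $n_5\ge4$. Successively, $n_6\ge6$, $n_7\ge56$, $n_8>2^{56}$ and $n_9>2^{2^{56}}$.

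### A.5 Proof of Corollary 1

For fixed $N$, Theorem 2 gives the lower bound. Damped Best-of-$N$ with step size $\alpha\in(0,1)$ has
$$\rho=1+\frac{-\log(1-\alpha)}{\log(1+(N-1)\alpha)},$$
which tends to $N/(N-1)$ as $\alpha\to0$. Theorem 1(ii) therefore gives the matching upper bound.

Now let $N$ depend on $H$. For $N\le H$, Theorem 2 gives
$$\log T^*\ge(1-o(1))H/N-1-\log\log H .$$
So polynomial complexity requires $N=\Omega(H/\log H)$.

For the converse we may assume $N\le H$, by using fewer samples if necessary. Take damped Best-of-$N$ with $\alpha=1/N$. Then
$$\psi(p)=p+\tfrac1N(1-p)\big(1-(1-p)^{N-1}\big).$$

- For $p\le1/N$, the inequality $(1-p)^{N-1}\le1/(1+(N-1)p)$ gives $\psi(p)\ge7p/6$.
- For $p\ge1/N$, we have $(1-p)^{N-1}\le1/2$, so $1-\psi(p)\le(1-p)(1-\frac1{2N})$.

Thus $R_1(u)\le7\log(1/u)+2N\log(1/\delta)+2$. Also $D_n\le\log A+n/(N-1)$. With $C$ independent of $N$, Lemma 5 gives
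$$t_{h+1}\le\Big(1+\frac7{N-1}\Big)t_h+CN\log H,\qquad T\le CNH(\log H)\,e^{7H/(N-1)}.$$
This is polynomial when $N=\Omega(H/\log H)$. ∎

### A.6 Proof of Theorem 3

**Part (i).** Put $\xi=\lambda^{-M}$ and $K=\min\{Jk,H\}$. Define $\bar q$ level by level through $\bar q=r+PB(\pi_0,\bar q)$, and let $\bar v=\max_a\bar q$.

While the actor is uniform, $q_n=\bar q$ on levels at most $n$. Indeed, if this holds for $n$, then $\mu_n$ is the Best-of-$M$ policy for $(\pi_0,\bar q)$ on those levels. Every backup in iteration $n$ then produces $\bar q$ on levels at most $n+1$. So $q_H=\bar q$.

The probability that $M$ uniform samples miss a given maximizer is $\xi$. Hence
$$\bar q\le\mathcal T^*\bar q\le\bar q+\xi,$$
and $(\mathcal T^*)^i\bar q\le\bar q+i\xi$ for all $i$. We have $Q^*=(\mathcal T^*)^H\bar q$, and $q_{H+J}$ is bounded by both $Q^*$ and $(\mathcal T^*)^{Jk}\bar q$. Therefore
$$V^*\le\bar v+H\xi,\qquad q_{H+J}\le\bar q+K\xi.$$

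Since $q_{H+1}\ge\bar q$, Lemma 4 applies with $n=H$, $v=\bar v(s)$ and $\varphi(x)=x^2$. Under $\pi=\pi_{H+J}$, actions with $q_{H+J}<\bar v$ have total probability at most $(1-1/A)^{2^J}\le\epsilon/(2H)$. All other actions have $\bar q\ge\bar v-K\xi$. Thus
$$\pi\cdot\bar q\ge\bar v-K\xi-\frac\epsilon{2H}.$$

Because $\bar q\le r+P\bar v$, induction on the level gives $V^\pi\ge\bar v-HK\xi-\epsilon/2$. Hence
$$V^*-V^\pi\le H(K+1)\xi+\epsilon/2\le2HK\xi+\epsilon/2\le\epsilon .$$

**Part (ii).** Here $\varphi(x)=x-\alpha x(1-x)$ with $\alpha=1/(2H)$. For $n\le H$, we have $u_n\ge(1-\alpha)^H/A\ge1/(2A)$. During these iterations, Best-of-$M$ misses a maximizer with probability at most
$$\xi=e^{-M/(2A)}\le\frac\epsilon{2H^2}.$$
Lemma 3 gives $q_{n+1}\ge\mathcal T^*q_n-\xi$, so $q_{H+1}\ge q_H\ge Q^*-H\xi$.

Apply Lemma 4 with $n=H$ and $v=V^*(s)-H\xi$. The odds contract according to
$$\frac{\varphi(x)}{1-\varphi(x)}=\frac x{1-x}\Big(1-\frac\alpha{1+\alpha x}\Big)\le\frac x{1-x}\Big(1-\frac1{2H+1}\Big).$$
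At $x=1-u_H$ they are at most $2A$. So for $j\ge(2H+1)\log(4AH/\epsilon)$, the policy $\pi_{H+j}$ has mass at least $1-\epsilon/(2H)$ on actions with $Q^*\ge V^*-H\xi$. By (8), its loss is at most $H^2\xi+\epsilon/2\le\epsilon$. ∎

### A.7 Theorem 2 can fail for weights that are not monotone

Take $A=2$ and $w=(1/3,0,2/3)$, which prefers the worst sample to the middle one. Then $\varphi(x)=x-x^2+x^3$ is increasing and at most $x$. With two actions, Lemma 1(a) still holds, because a tie leaves the policy unchanged. These are the only properties of the actor used in Lemmas 3–5.

For $0<x\le1/2$,
$$\frac1{\varphi(x)}-\frac1x=\frac{1-x}{1-x+x^2}\in[2/3,1],\qquad\psi(x)\ge\tfrac54x .$$
Hence $u_n\ge1/(n+2)$ and $R_1(u)\le C\log(1/u)+C/\delta$. Lemma 5 gives $t_{h+1}\le t_h+C\log(t_h+2)+CH^2$. So this actor has $T=O(H^3)$ on two-action MDPs, even without value improvement.
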